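# Optimal Summarization for Information Gain with Relative Error in Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known one-pass summaries compute the information gain of a split only up to an additive error, which hides the gain of every weak feature. We present a summary for streams with continuous features and $c$ classes that takes $\tilde O(\min\{\sqrt c/\varepsilon,\,1/\varepsilon^2\})$ memory per feature. For all thresholds at once, it computes the entropy after the split within a factor $1\pm\varepsilon$, and the gain $G^*$ within $\varepsilon\sqrt{G^*}$. We then determine the memory per feature needed to compute every gain of at least $\tau$ with relative error $\alpha$. Up to logarithmic factors, it is $\min\{\sqrt c/(\alpha\sqrt\tau),\,1/(\alpha^2\tau)\}$ when examples are only inserted, and $\min\{\sqrt c/(\alpha\tau),\,1/(\alpha^2\tau)\}$ when they may also be deleted. In particular, even with two classes, deletions square the dependence on $1/\tau$.

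## 1 Introduction

A learner that reads a stream of labeled examples has to judge its features from a small summary of the data. For a continuous feature $X_i$, the basic question is how much a test "$X_i\le v$" reveals about the class. The threshold $v$ is chosen after the examples have gone by, and we make no assumption about their distribution or order.

Pawling, Chawla and Chaudhary [1] gave a worst-case answer using the quantile samplers of Gupta and Zane [2]. Let $I^*$ be the entropy of the class after the split. With $O(\varepsilon^{-3}\log^2 n)$ memory for each feature-class pair, where $n$ is the number of examples, their main theorem gives an estimate $I$ with $|I-I^*|\le 9\varepsilon I^*+9\varepsilon$.

Features, however, are ranked by the information gain $G^*$, the amount by which the split lowers the entropy. This is often a small difference of two large numbers. The experiments in [1] measure the *relative* error of the gain, which the theorem controls only when $\varepsilon$ is far below the gain. Relative error for arbitrarily small gains is impossible in small memory [3, 4]. We therefore ask how the memory must grow as the gains of interest shrink. Call $G$ an *$(\alpha,\tau)$-estimate* if
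$$|G-G^*|\le\alpha\max\{G^*,\tau\}.$$

We answer this question, up to logarithmic factors, for every number $c$ of classes. Our main result (Theorem 1) is a summary with the guarantees
$$|I-I^*|\le\varepsilon I^*\qquad\text{and}\qquad |G-G^*|\le\varepsilon\sqrt{G^*}.$$
To obtain an $(\alpha,\tau)$-estimate from an additive guarantee, one needs accuracy $\alpha\tau$. Here $\varepsilon=\alpha\sqrt\tau$ is enough. We also treat deletions (Theorem 2) and prove matching lower bounds in both models (Theorem 3). Table 1 compares the bounds.

**Table 1.** Memory per feature for $(\alpha,\tau)$-estimates, omitting logarithmic factors.

| Method | Thresholds | Deletions | Memory |
|---|---|---|---|
| Exponential frequency quantiles [1] | all | no | $c/(\alpha\tau)^3$ |
| The analysis of [1] with later quantile summaries [5–8] | all | no | $c/(\alpha\tau)$ |
| Entropy sketches [9] | one, fixed in advance | yes | $1/(\alpha\tau)^2$ |
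| **Theorem 1 (optimal)** | all | no | $\min\{\sqrt c/(\alpha\sqrt\tau),\ 1/(\alpha^2\tau)\}$ |
| **Theorem 2 (optimal)** | all | yes | $\min\{\sqrt c/(\alpha\tau),\ 1/(\alpha^2\tau)\}$ |

The method writes the gain as a sum of nonnegative terms, one per class. The square root of each term is a Lipschitz function of the square roots of two counts, and we build a count summary whose error is small in that sense. We run it on nested random samples of the classes, so that sparser samples are counted more accurately. Each estimated term is shrunk toward zero, and the samples are combined in a way that cancels the resulting bias. A class that contributes nothing to the gain then contributes nothing to the variance.

### Related Work

The closest recent work on streaming splits is by Pham, Ta and Vu [10] and by Ta and Vu [11]. They study regression, and two-class misclassification and Gini impurity. Their one-pass guarantees in small memory are additive, with the tight bound $\tilde\Theta(1/\varepsilon)$ for classification. The multiplicative guarantees in [10] take several passes and concern the remaining loss, not the gain. Tatti [12] studies the time needed to find splits on sparse binary features.

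Quantiles with relative error can now be kept in $\tilde O(1/\varepsilon)$ memory [5–8]. Unnormalized entropy is monotone and homogeneous in the class counts, so these summaries already give a relative error for $I^*$ in $\tilde O(c/\varepsilon)$ memory. For $I^*$, our improvement is thus in the dependence on $c$.

The entropy of a single stream can be estimated in $\tilde O(\varepsilon^{-2})$ memory [13, 9], which gives additive estimates of mutual information [3, 9]. Guha, Indyk and McGregor [4] give additive estimates of information divergences and rule out multiplicative ones. Abdullah et al. [14] obtain a multiplicative estimate of the Jensen–Shannon divergence, but only when each count arrives whole. The gain of a balanced split is a Jensen–Shannon divergence. Our results estimate its square root within $\varepsilon$ in $\tilde O(\varepsilon^{-2})$ memory, where the additive bounds give $\tilde O(\varepsilon^{-4})$.

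Several of our tools are borrowed.

- The estimator of Section 3.2 is the recursive sketch of Braverman and Ostrovsky [15]. They add up the errors of the individual terms, whereas we use their cancellation, in the spirit of randomized telescoping sums [16]. Precision sampling [17] is a related idea, and our shrinkage is soft thresholding [18].
- The count summary follows the merge-and-prune pattern of [5]. An error proportional to the total count below the threshold was known for out-of-order sliding windows [19]. Splitting a stream by the bits of the label is from [20], and treating the dominant class separately is from [13, 9].
- The lower bound uses the encoding of Jayram, Kumar and Sivakumar [21] on many blocks, of which one is queried, as in [22].

## 2 Motivating Application

We consider feature selection by information gain. The stream has at most $N$ updates, and each example has $d$ features and a label from a set $\mathbf Y$ of $c\ge2$ classes. The stream is arbitrary but does not depend on the algorithm's random choices. A word holds one feature value or $O(\log Nc)$ bits. Logarithms and square roots are evaluated only at query time, and we treat them as exact. The notation $\tilde O$ hides factors polylogarithmic in the parameters. Entropies are in nats.

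Fix a point in the stream at which $n\ge1$ examples are present, a feature $X_i$, and a threshold $v$. Let $a_y$ and $b_y$ count the examples of class $y$ with $X_i\le v$ and $X_i>v$. Write $\mathbf a,\mathbf b$ for these vectors and $A,B$ for their sums. Put $\psi(z)=z\ln z$, with $\psi(0)=0$, and
$$F(z_1,\dots,z_k)=\psi(z_1+\dots+z_k)-\psi(z_1)-\dots-\psi(z_k).$$
The entropy after the split and the gain are given by
$$nI^*=F(\mathbf a)+F(\mathbf b),\qquad nG^*=F(\mathbf a+\mathbf b)-nI^*=F(A,B)-\sum_yF(a_y,b_y).\tag{1}$$

For $0<q<1$ define
$$D_q(a,b)=a\ln\frac{a}{q(a+b)}+b\ln\frac{b}{(1-q)(a+b)}.$$
This is nonnegative, and it vanishes when $a=q(a+b)$. Since $D_q(a,b)=-F(a,b)-a\ln q-b\ln(1-q)$, equation (1) gives, for every $q$,
$$\sum_yD_q(a_y,b_y)=nG^*+D_q(A,B).\tag{2}$$

Let $\Lambda=2+\ln(2N)$. On the integers $0,\dots,2N$, the increments of $\psi$ are increasing and lie in $[0,\Lambda]$. Hence, for integers $0\le a,b\le N$, the function $F(a,b)$ is nondecreasing and $\Lambda$-Lipschitz in each argument, and
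$$0\le F(a,b)\le\Lambda\min\{a,b\}.\tag{3}$$
It is also concave in each argument.

## 3 Summarization Methods

We describe the summary for one feature. The features are handled separately.

### 3.1 Class Count Summary

The first component bounds the error of each count in two ways: by the mass below the threshold, and by the count itself.

**Lemma 1.** *For every integer $M\ge1$ there is a deterministic summary for insertions, using only comparisons of feature values, with $\tilde O(M)$ words and $\tilde O(1)$ amortized update time. For every threshold it returns nonnegative integers $\hat A$ and $\hat a_y$ such that $0\le A-\hat A\le A/M$ and*
$$0\le a_y-\hat a_y\le\frac{\min\{A-a_{y'},\ c\,a_y\}}{M}\qquad\text{for all classes }y\ne y'.$$

*Proof.* Let $L=\lfloor\log_2N\rfloor+1$ and $K=ML$. A *list* is a sequence of entries (value, class, positive integer weight), sorted by value, of total weight at most $N$.

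To *prune* a list, scan it in order. Let $W$ be the weight scanned so far, $W_y$ the part of it in class $y$, and $r_y$ the part of $W_y$ not yet output. After reading an entry with value $x$ and class $y$, check whether
$$r_y>\min\{W,cW_y\}/K.$$
If so, output $(x,y,r_y)$ and reset $r_y$ to zero. Weight left over at the end is discarded.

Since $W$ and $W_y$ never decrease, $r_y\le\min\{W,cW_y\}/K$ holds for all classes after each step. So pruning lowers the weight of class $y$ at values at most $v$ by an amount between $0$ and $\min\{W,cW_y\}/K$, where $W$ and $W_y$ are now the input weights at values at most $v$.

Every output entry has weight above $W/K$ or above $cW_y/K$. While $2^e\le W<2^{e+1}$, fewer than $2K$ entries of the first kind are output, since their total weight is below $2^{e+1}$. Likewise, while $2^e\le W_y<2^{e+1}$, class $y$ outputs fewer than $2K/c$ entries of the second kind. Summing over $e$ and $y$, a pruned list has at most $4KL$ entries.

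Each new example becomes a list of rank 0 with one entry of weight 1. Whenever two lists have the same rank, we merge them and prune the result into a list of the next rank. There are at most $L$ ranks, so we store $O(ML^3)$ words. A list of rank $e$ represents $2^e$ examples and has at most $2^e$ entries, so an update costs $O(L)$ amortized dictionary operations.

Estimate $a_y$ by the stored weight of class $y$ at values at most $v$. The prunings at one rank concern disjoint sets of examples, and their input weights up to $v$ never exceed the true counts. Together they lose at most $\min\{A,ca_y\}/K$. Over all ranks the loss is at most $\min\{A,ca_y\}/M$. A copy in which all labels are made equal gives $\hat A$.

To replace $A$ by $A-a_{y'}$, write the labels with $\lceil\log_2c\rceil$ bits. For each bit position and bit value, run a copy on the examples whose label has that value in that position. Let $\hat a_y$ be the largest estimate among the copies that receive class $y$. For each $y'\ne y$, one of these copies does not receive $y'$, and the bound for that copy gives the claim. ∎

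Given $0<\eta\le1/5$, we use the lemma with
$$M=\big\lceil\min\{\eta^{-2},\ \sqrt c/\eta\}\big\rceil\ \ge\ 1/\eta.$$
The error $a_y-\hat a_y$ is at most $(A-a_{y'})/M$, and also at most $a_y\min\{1,c/M\}$. Multiplying these bounds, and then using $a_y(\sqrt{a_y}-\sqrt{\hat a_y})^2\le(a_y-\hat a_y)^2$, gives
$$(a_y-\hat a_y)^2\le\eta^2a_y(A-a_{y'}),\qquad \big(\sqrt{a_y}-\sqrt{\hat a_y}\big)^2\le\eta^2A.\tag{4}$$
Similarly $(\sqrt A-\sqrt{\hat A})^2\le\eta^2A$. A summary for the reversed order of values gives the same bounds for $b_y$ and $B$.

### 3.2 Nested Class Samples

Let $J=\lceil\log_2(100c)\rceil$. Choose independent hash functions $h_1,\dots,h_J:\mathbf Y\to\{0,1\}$, each with uniform, pairwise independent values. Each takes $O(\log c)$ bits. Put
$$\mathbf Y_0=\mathbf Y,\qquad \mathbf Y_j=\{y\in\mathbf Y_{j-1}:h_j(y)=1\}.$$
*Level $j$*, for $0\le j<J$, is the substream with labels in $\mathbf Y_j$.

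Suppose we want a sum $\sum_yw_y$, and level $j$ supplies an estimate $\ell_{j,y}$ of $w_y$ for each $y\in\mathbf Y_j$. Following [15], we form
$$Z(\ell)=\sum_{j=0}^{J-1}2^j\sum_{y\in\mathbf Y_j}\big(1-2h_{j+1}(y)\big)\,\ell_{j,y}.$$
The estimates may all err in the same direction, because each error is multiplied by a fresh random sign.

**Lemma 2.** *Fix numbers $w_y$ and $\sigma_y\ge0$. For each $j$, let the estimates $\ell_{j,y}$ and an event $E_j$ be determined by $h_1,\dots,h_j$ and by auxiliary randomness independent of all the hash functions. Suppose that, on $E_j$,*
$$|\ell_{j,y}-w_y|\le2^{-j/2}\sigma_y\qquad\text{for all }y\in\mathbf Y_j.$$
*Then, except with probability at most $1/50+\sum_j\Pr[\text{not }E_j]$,*
$$\Big|Z(\ell)-\sum_yw_y\Big|\le10\Big(J\sum_y\sigma_y^2\Big)^{1/2}.$$

*Proof.* The set $\mathbf Y_J$ is empty except with probability $c2^{-J}\le1/100$. For each $y$ we have the telescoping identity
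$$\sum_{j<J}2^j\,\mathbf 1[y\in\mathbf Y_j]\,\big(1-2h_{j+1}(y)\big)=1-2^J\,\mathbf 1[y\in\mathbf Y_J].$$
So if $\mathbf Y_J$ is empty and all the $E_j$ hold, then $Z(\ell)-\sum_yw_y=\sum_j\Delta_j$, where
$$\Delta_j=\mathbf 1[E_j]\;2^j\sum_{y\in\mathbf Y_j}\big(1-2h_{j+1}(y)\big)(\ell_{j,y}-w_y).$$

Condition on $h_1,\dots,h_j$ and the auxiliary randomness. This fixes $\Delta_0,\dots,\Delta_{j-1}$. The conditional mean of $\Delta_j$ is zero, and by pairwise independence its conditional second moment is at most $2^j\sum_{y\in\mathbf Y_j}\sigma_y^2$. Since $\Pr[y\in\mathbf Y_j]=2^{-j}$, the sum $\sum_j\Delta_j$ has mean zero and variance at most $J\sum_y\sigma_y^2$. Chebyshev's inequality completes the proof. ∎

### 3.3 Nested Count Summary

Given $\varepsilon\in(0,1)$, put $\eta=\varepsilon/(1200\Lambda J)$. The *nested count summary* keeps $n$ exactly and runs the summary of Section 3.1, in both orders, on every level. We write $\hat a_{j,y},\hat b_{j,y}$ for the estimates from level $j$, and $\hat A,\hat B$ for the estimated totals from level 0.

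Let $n_j$ be the number of examples at level $j$. By (4), for $y\in\mathbf Y_j$,
$$\big(\sqrt{a_y}-\sqrt{\hat a_{j,y}}\big)^2+\big(\sqrt{b_y}-\sqrt{\hat b_{j,y}}\big)^2\le\eta^2n_j,\tag{5}$$
and similarly
$$\big(\sqrt A-\sqrt{\hat A}\big)^2+\big(\sqrt B-\sqrt{\hat B}\big)^2\le\eta^2n.\tag{6}$$

## 4 Analytical Evaluation of the Nested Count Summary

We first show that errors of the form (5) and (6) have little effect on the square roots of the terms in (2).

**Lemma 3.** *If $\min\{q,1-q\}\ge1/(2N)$, then for all $a,b,a',b'\ge0$,*
$$\Big(\sqrt{D_q(a,b)}-\sqrt{D_q(a',b')}\Big)^2\le\Lambda\Big[\big(\sqrt a-\sqrt{a'}\big)^2+\big(\sqrt b-\sqrt{b'}\big)^2\Big].$$

*Proof.* Let $\varphi(u)=u\ln u-u+1$. The function $\Lambda\varphi(u)-u\ln^2u$ vanishes at $u=1$ and has derivative $(\ln u)\ln(2N/u)$. It is therefore nonnegative for $0<u\le2N$.

For $a,b>0$, put $m=a+b$, $u_1=a/(qm)$ and $u_2=b/((1-q)m)$. Both ratios are at most $2N$, and
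$$D_q=qm\,\varphi(u_1)+(1-q)m\,\varphi(u_2),\qquad \partial_aD_q=\ln u_1,\qquad \partial_bD_q=\ln u_2.$$
In the coordinates $(\sqrt a,\sqrt b)$, the squared length of the gradient of $D_q$ is thus
$$4a\ln^2u_1+4b\ln^2u_2\le4\Lambda D_q.$$
For every $\xi>0$, the function $\sqrt{D_q+\xi}$ is therefore $\sqrt\Lambda$-Lipschitz in these coordinates on the open quadrant. Let $\xi\to0$ and extend to the boundary by continuity. ∎

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$. There is a one-pass summary for insertions with $\tilde O(d)$ amortized time per example and*
$$\tilde O\Big(d\,\min\Big\{\frac{\sqrt c}{\varepsilon},\ \frac1{\varepsilon^2}\Big\}\Big)$$
*words of memory that has the following property. With probability at least $1-\delta$, simultaneously for every point in the stream, every feature and every threshold, it returns estimates $I$ and $G$ with*

*(a) $(1-\varepsilon)I^*\le I\le(1+\varepsilon)I^*$, and*

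*(b) $|G-G^*|\le\varepsilon\sqrt{G^*}$.*

*In particular, for $\alpha,\tau\in(0,1)$, taking $\varepsilon=\alpha\sqrt\tau$ gives $(\alpha,\tau)$-estimates in $\tilde O(d\min\{\sqrt c/(\alpha\sqrt\tau),\,1/(\alpha^2\tau)\})$ words.*

*Proof.* Fix a query. We show that one nested count summary meets each of (a) and (b) with probability at least $3/4$.

*The gain.* If $\hat A=0$ or $\hat B=0$, return $G=0$. In this case (6) gives $\min\{A,B\}\le\eta^2n$. By (1) and (3), $G^*\le\Lambda\eta^2\le\varepsilon^2$, so (b) holds.

Otherwise let $q=\hat A/(\hat A+\hat B)$. This number does not depend on the hash functions, and Lemma 3 applies to it. Since $D_q(\hat A,\hat B)=0$, Lemma 3 and (6) give $D_q(A,B)\le\Lambda\eta^2n$. Put $w_y=D_q(a_y,b_y)$. By (2),
$$nG^*\le\sum_yw_y\le nG^*+\Lambda\eta^2n.\tag{7}$$

Let $\rho=10\eta\sqrt{\Lambda Jn}$, and define the shrunken estimates
$$\ell_{j,y}=\Big(\max\Big\{0,\ \sqrt{D_q(\hat a_{j,y},\hat b_{j,y})}-2^{-j/2}\rho\Big\}\Big)^2.$$
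Let $E_j$ be the event $n_j\le100J2^{-j}n$. By Markov's inequality it fails with probability at most $1/(100J)$. On $E_j$, Lemma 3 and (5) show that $\sqrt{D_q(\hat a_{j,y},\hat b_{j,y})}$ is within $2^{-j/2}\rho$ of $\sqrt{w_y}$. Therefore
$$0\le\sqrt{w_y}-\sqrt{\ell_{j,y}}\le2\cdot2^{-j/2}\rho,\qquad\text{and so}\qquad 0\le w_y-\ell_{j,y}\le2^{-j/2}\cdot4\rho\sqrt{w_y}.$$

Apply Lemma 2 with $\sigma_y=4\rho\sqrt{w_y}$, and put $\kappa=400\eta J\sqrt\Lambda$. Except with probability $3/100$,
$$\Big|Z(\ell)-\sum_yw_y\Big|\le\kappa\Big(n\sum_yw_y\Big)^{1/2}.$$
Since $\Lambda\eta^2\le\kappa^2$, combining this with (7) gives
$$|Z(\ell)/n-G^*|\le\kappa\sqrt{G^*+\kappa^2}+\kappa^2\le\kappa\sqrt{G^*}+2\kappa^2.$$

Return $G=\max\{0,\ Z(\ell)/n-2\kappa^2\}$. Then $G-G^*\le\kappa\sqrt{G^*}$. In the other direction,
$$G^*-G\le\min\{G^*,\ \kappa\sqrt{G^*}+4\kappa^2\}\le3\kappa\sqrt{G^*},$$
where we use the first term of the minimum if $\sqrt{G^*}\le2\kappa$ and the second otherwise. As $3\kappa\le\varepsilon$, this proves (b).

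*The entropy.* We estimate $F(\mathbf a)$; the treatment of $F(\mathbf b)$ is the same. Let $y^*$ be the first class maximizing $\hat a_{0,y}$. It does not depend on the hash functions. Put
$$u=a_{y^*},\qquad \hat u=\hat a_{0,y^*},\qquad R=A-u,\qquad Q=\sum_{y\ne y^*}\psi(a_y),$$
so that $F(\mathbf a)=\psi(u+R)-\psi(u)-Q$.

For $y\ne y^*$ we have $a_y\le u+A/M\le A-a_y+A/5$, and hence $a_y\le3A/5$. Consequently
$$F(\mathbf a)=\sum_{y:\,a_y>0}a_y\ln(A/a_y)\ge R\ln(5/3)\ge R/2.\tag{8}$$
It is thus enough to make every error small compared with $R$.

Let $R_j$ be the sum of $a_y$ over $y\in\mathbf Y_j\setminus\{y^*\}$. Now let $E_j$ be the event $R_j\le100J2^{-j}R$, which again fails with probability at most $1/(100J)$. On $E_j$, the first bound in (4), applied to level $j$ with $y'=y^*$, gives
$$0\le a_y-\hat a_{j,y}\le\eta\sqrt{a_yR_j}\le2^{-j/2}\cdot10\eta\sqrt{Ja_yR}\qquad(y\in\mathbf Y_j\setminus\{y^*\}).$$

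We apply Lemma 2 twice, setting the term, the estimates and the tolerance of $y^*$ to zero.

- With $w_y=a_y$, $\ell_{j,y}=\hat a_{j,y}$ and $\sigma_y=10\eta\sqrt{Ja_yR}$, it estimates $R$ within $100J\eta R$. Rounding to the nearest integer in $[0,N]$ gives $\hat R$ with $|\hat R-R|\le200J\eta R$.
- With $w_y=\psi(a_y)$, $\ell_{j,y}=\psi(\hat a_{j,y})$ and tolerances $\Lambda$ times as large, it gives $\hat Q$ with $|\hat Q-Q|\le100\Lambda J\eta R$.

Our estimate of $F(\mathbf a)$ is $\psi(\hat u+\hat R)-\psi(\hat u)-\hat Q$. Replacing $u$ by $\hat u$ in the formula for $F(\mathbf a)$ changes it by $F(u,R)-F(\hat u,R)$. This is zero if $u=0$. Otherwise concavity, (3) and $u-\hat u\le\eta(u+R)$ give
$$0\le F(u,R)-F(\hat u,R)\le\frac{u-\hat u}{u}F(u,R)\le\eta\,\frac{u+R}{u}\,\Lambda\min\{u,R\}\le2\Lambda\eta R.$$
Replacing $R$ by $\hat R$ then changes it by at most $200\Lambda J\eta R$, and replacing $Q$ by $\hat Q$ by at most $100\Lambda J\eta R$. By (8), the total error is at most $604\Lambda J\eta F(\mathbf a)\le\varepsilon F(\mathbf a)$.

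Adding the estimates for the two sides and dividing by $n$ gives (a). The four uses of Lemma 2 fail with total probability at most $12/100$.

*All queries.* Both the true values and the estimates depend on $v$ only through which stream values are at most $v$. There are therefore at most $dN(N+1)$ distinct queries. Keep $O(\log(dN/\delta))$ independent copies and return the median of each estimate. A Chernoff bound and a union bound give the simultaneous guarantee. The memory and time bounds follow from Lemma 1 and the choice of $M$. ∎

Theorem 1 applies directly to feature selection. The estimates change only at stored values, so we can find the split with the largest estimated gain. If the best true gain is $G_{\max}$, then by (b) the chosen split has gain at least $G_{\max}-2\varepsilon\sqrt{G_{\max}}$. With $\varepsilon=\alpha\sqrt\tau$, this is at least $(1-2\alpha)G_{\max}$ whenever $G_{\max}\ge\tau$.

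We next allow an example that is present to be deleted, as when outdated data is retracted. In this model the feature values lie in $\{1,\dots,U\}$.

**Theorem 2.** *Let $\alpha,\tau,\delta\in(0,1)$. With insertions and deletions,*
$$\tilde O\Big(d\,\min\Big\{\frac{\sqrt c}{\alpha\tau},\ \frac1{\alpha^2\tau}\Big\}\Big)$$
*words suffice to return, with probability at least $1-\delta$, $(\alpha,\tau)$-estimates for every point in the stream, every feature and every threshold.*

*Proof.* We use the Count-Min sketch for range queries [23]. It maintains a nonnegative integer vector $f$ under increments and decrements. At any fixed time, with probability $1-\delta'$, it returns for every range an integer that exceeds the range sum by between $0$ and $\|f\|_1/M$. Its memory is $M$ times a polylogarithm in the dimension and $1/\delta'$.

On each level keep such a sketch for the pairs (class, value) in lexicographic order, with $\delta'=1/(100J)$. Keep one more on the whole stream for the values alone, with $\delta'=1/100$. Keep $n$ exactly and cap all estimates at $n$. When the sketches succeed, $\hat a_{j,y}$ and $\hat b_{j,y}$ have error at most $n_j/M$, and $\hat A$ and $\hat B$ have error at most $n/M$.

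Condition on a successful outcome of the last sketch. Let $E_j$ be the event that the sketch of level $j$ succeeds and $n_j\le100J2^{-j}n$. These events satisfy the dependence condition of Lemma 2, and their failure probabilities sum to at most $1/50$. We use the smaller of two choices of $M$.

*First choice.* Take $\eta$ as in Section 3.3 with $\varepsilon=\alpha\sqrt\tau$, and $M=\lceil2/\eta^2\rceil$. Since $(\sqrt z-\sqrt{z'})^2\le|z-z'|$, inequality (6) holds, and (5) holds on $E_j$. Apart from $\hat A,\hat B$ being integers in $[0,N]$, these are the only properties of the counts used in proving Theorem 1(b). That proof gives $|G-G^*|\le\alpha\sqrt{\tau G^*}\le\alpha\max\{G^*,\tau\}$.

*Second choice.* Take $M=\lceil2002\Lambda J^{3/2}\sqrt c/(\alpha\tau)\rceil$. Put $w_y=F(a_y,b_y)$ and $\ell_{j,y}=F(\hat a_{j,y},\hat b_{j,y})$. On $E_j$ these differ by at most $2\Lambda n_j/M$, so Lemma 2 applies with $\sigma_y=200\Lambda Jn/M$. By (1), the estimate $G=(F(\hat A,\hat B)-Z(\ell))/n$ has error at most
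$$\big(2\Lambda+2000\Lambda J^{3/2}\sqrt c\big)/M\le\alpha\tau.$$

In either case a fixed query fails with probability at most $1/20$. Medians of $O(\log(dNU/\delta))$ copies handle all queries. ∎

## 5 Evaluation of Memory Usage

We now show that both memory bounds are optimal up to logarithmic factors, even for answering one query.

We reduce from *augmented indexing*. Alice holds a string of bits. Bob holds a position and all the bits before it, and must output the bit at that position after one message from Alice. Any protocol with public randomness and success probability at least $3/5$ needs a message of length linear in the length of the string [24, 25].

**Theorem 3.** *Let $c\ge2$, $d\ge1$, $0<\alpha\le1/20$ and $0<\tau\le1/512$. Suppose a one-pass algorithm answers any single query with $G^*\ge\tau$, posed at the end of the stream, within a factor $1\pm\alpha$ with probability at least $2/3$. Then its memory in bits is*
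$$\Omega\Big(d\min\Big\{\frac{\sqrt c}{\alpha\sqrt\tau},\frac1{\alpha^2\tau}\Big\}\Big)\ \text{ for insertions only,}\qquad \Omega\Big(d\min\Big\{\frac{\sqrt c}{\alpha\tau},\frac1{\alpha^2\tau}\Big\}\Big)\ \text{ with deletions.}$$
*This holds for streams whose length and integer feature values are $O(1/(\alpha^2\tau))$.*

*Proof.* The difficulty is to keep the bits that Bob does not want from creating a large gain. We give different groups of classes different ranges of values, so that at his threshold he can balance all groups but one exactly.

*Parameters.* Let $r\ge2$ be the largest power of 2 that is at most $1/(10\alpha)$. Let $\theta\ge1$ be the largest power of 4 that is at most $1/(512\tau)$. Define the following positive integers.

| | Insertions only | With deletions |
|---|---|---|
| $k$: largest power of 4 at most | $\min\{c/2,\ \theta r^2/4\}$ | $\min\{c/2,\ r^2/4\}$ |
| $g$ | $\min\{k,\ r^2/4\}$ | $k$ |
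| $t$ | $r/\sqrt g$ | $r/\sqrt g$ |
| $s$ | $r\sqrt{\theta/k}$ | $\theta t$ |
| $T$ | $4s$ | $4t$ |

In both columns $g$ divides $k$ and $k\le\theta g$. It follows that
$$2\le t\le s,\qquad 4t\le T\le4s,\qquad gt^2=r^2,\qquad ksT=4\theta r^2.\tag{9}$$
We prove a lower bound of $\Omega(dks)$. This is the claim, because $ks=r\sqrt{\theta k}$ in the first column and $ks=\theta r\sqrt k$ in the second. In both, $ks\le\theta r^2$.

*Encoding a block* (as in [21]). Let $m$ be the largest odd integer at most $\max\{1,g/50\}$, so that $m\ge g/150$. Draw independent, uniform, public vectors $\xi_1,\dots,\xi_g\in\{\pm1\}^m$. Alice encodes a block $\omega\in\{\pm1\}^m$ by the signs $x_l=\operatorname{sign}\langle\omega,\xi_l\rangle$. Bob, who wants $\omega_e$, uses the signs $z_l=(\xi_l)_e$. We claim that, with probability at least $15/16$,
$$\omega_e\sum_{l=1}^gx_lz_l\ge\sqrt g.\tag{10}$$

If $m=1$, the left side equals $g$. Otherwise $m\le g/50$. The signs $\omega_ex_lz_l$ are independent. The mean of each is the probability that the other $m-1$ terms of the inner product cancel, which is
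$$\binom{m-1}{(m-1)/2}2^{1-m}\ge\frac1{\sqrt{2m}}.$$
Their sum thus has mean at least $5\sqrt g$ and variance at most $g$. Chebyshev's inequality proves the claim.

*Alice's stream.* Take $k$ pairs of classes and divide them into $k/g$ groups of $g$ pairs. Create $P=sk/g$ *slots*, numbered $1,\dots,P$, and assign $s$ slots to each group in a fixed way. Alice's string has one block for each slot and feature, ordered by slot first. Its length is $dPm\ge dks/150$.

For slot $p$, let $(y_l^+,y_l^-)$, $l=1,\dots,g$, be the pairs in its group. Alice inserts two examples of each of these classes. Their values in feature $i$ are determined by the encoding $x$ of block $(p,i)$. If $x_l=1$, both examples of $y_l^+$ get the value $2p$ and both examples of $y_l^-$ get $2p+1$. If $x_l=-1$, the values are exchanged. In total each class has $2s$ examples. Alice sends the memory state to Bob.

*Bob's stream.* Suppose his bit is $\omega_e$ in block $(p,i)$. He will query $X_i\le2p$; call this the left side. All examples from earlier slots are on the left, and all those from later slots are on the right. Slot $p$ puts $1\pm x_l$ examples of $y_l^\pm$ on the left.

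If deletions are allowed, Bob deletes all examples of the earlier slots, which he knows completely. In either model, let $f_y$ be the number of examples of class $y$ that remain from earlier slots. He knows this number. It is at most $2s$, and it is zero with deletions. Using the value 1 in every feature, he inserts

- $T-f_y$ examples of each class $y$ outside the group of slot $p$, and
- $T-f_y-1\pm tz_l$ examples of each class $y=y_l^\pm$ in that group.

By (9), these numbers lie between $0$ and $5s$. He then pads each of the $2k$ classes to exactly $8s$ examples, using the value $2P+2$. The stream length and all values are $O(ks)$, as required.

Now $n=16ks$. The left count is $T\pm(tz_l+x_l)$ for $y_l^\pm$, and $T$ for each of the other classes in use. Hence $A/n=q$, where $q=T/(8s)$.

*The gain.* Put $D(a)=D_q(a,8s-a)$ and $\phi(w)=D(T+w)+D(T-w)$. We have $D(T)=0$, the function $\phi$ is even, and $|tz_l+x_l|=t+x_lz_l$. So (2) gives the exact formula
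$$nG^*=\sum_{l=1}^g\phi(t+x_lz_l)=\mu+\nu\sum_{l=1}^gx_lz_l,\tag{11}$$
where
$$\mu=g\,\frac{\phi(t+1)+\phi(t-1)}2,\qquad \nu=\frac{\phi(t+1)-\phi(t-1)}2.$$

For $|a-T|\le T/2$, the second derivative $D''(a)=1/a+1/(8s-a)$ lies in $[2/(3T),\,4/T]$. Thus $1/T\le\phi''\le8/T$ on $[0,T/2]$, and this interval contains $t\pm1$. Since $\phi(0)=\phi'(0)=0$, on this interval
$$\frac{w^2}{2T}\le\phi(w)\le\frac{4w^2}{T},\qquad \phi'(w)\ge\frac wT.$$
With (9), these bounds give
$$G^*\ge\frac{g\,\phi(t-1)}{16ks}\ge\frac{gt^2}{128\,ksT}=\frac1{512\,\theta}\ge\tau,$$
so the algorithm's guarantee applies. They also give $\mu\le4g(t^2+1)/T\le5gt^2/T$ and $\nu\ge t/T$. Therefore
$$\nu\sqrt g\ge\frac{\mu}{5r}\ge2\alpha\mu.$$

*Decoding.* Suppose (10) holds. By (11), $nG^*\ge(1+2\alpha)\mu$ if $\omega_e=1$, and $nG^*\le(1-2\alpha)\mu$ if $\omega_e=-1$. Since $(1-\alpha)(1+2\alpha)>1>(1+\alpha)(1-2\alpha)$, Bob recovers $\omega_e$ by comparing $nG$ with the known number $\mu$. He succeeds with probability at least $2/3-1/16>3/5$. The memory state therefore has $\Omega(dks)$ bits. ∎

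Part (a) of Theorem 1 is also optimal on its own, up to logarithmic factors. Take $\tau=1/512$ in the construction above. Then $2k\le\alpha^{-2}$ and $I^*=\ln(2k)-G^*$. An estimate of $I^*$ with relative error $\alpha/(1024\ln(1/\alpha))$ thus gives $G^*$ with relative error $\alpha$, and the lower bound applies.

Part (a) cannot be extended to deletions. Let Alice insert an example of class 1 with value $p$ exactly when her $p$th bit is 1. Bob deletes her examples below his position $p$ and inserts an example of class 2 with value $p$. The split at $p$ has $I^*>0$ exactly when his bit is 1. Any relative error below 1 therefore needs $\Omega(\min\{N,U\})$ bits.

## 6 Conclusion

We have strengthened the entropy bound of [1] to a purely relative one, and obtained an error for the gain that shrinks with the gain itself. The memory has the optimal dependence on the accuracy and on the numbers of features and classes, up to logarithmic factors. At constant relative error, resolving gains of size $\tau$ takes about $\min\{\sqrt{c/\tau},\,1/\tau\}$ memory per feature under insertions. With deletions it takes about $1/\tau$, for any number of classes.

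Two matters remain open. Our logarithmic factors are larger than those of [1], and we have not optimized them. Also, our lower bounds concern evaluating a queried split, which is the task in the theorem of [1]. Reporting one nearly best split might take less memory.
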